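# Lifetime of the Budget in Open Resource Allocation with Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks how long the weighted gradient descent keeps the budget of a resource allocation problem when packets are lost and agents are replaced. We consider $n$ agents on a connected graph of bounded degree, independent losses, a replacement probability per agent that is bounded below, and step-sizes for which the update preserves order. Costs are smooth and strongly convex, with bounded minimizers and a curvature that varies among newcomers. The lifetime of the budget is the time until a violation of order $n$ becomes likely for some bounded initial allocation. We prove that it has order $\log n$, the smallest possible, on uniformly recurrent families of graphs, however rare the losses. It has order $n$, the largest possible, on families with bounded effective resistance if the step-size is small enough. For vertex-transitive graphs we prove converses of both statements. On the $d$-dimensional torus no further condition on the parameters is needed: the order is $\log n$ for $d\le2$ and $n$ for $d\ge3$.

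**Keywords:** Distributed optimization, resource allocation, packet loss, open multi-agent systems, large networks, effective resistance.

## 1. INTRODUCTION

Many distributed algorithms for resource allocation never measure the budget that they must respect. In the weighted gradient descent of (Xiao and Boyd, 2006), the budget enters only through the initial allocation. It is preserved because whatever an agent gives up is taken by a neighbor.

A packet lost in one direction breaks this balance. For averaging algorithms the resulting error is well understood (Fagnani and Zampieri, 2009), and it becomes negligible in large networks (Frasca and Hendrickx, 2013). It can also be repaired by running sums (Hadjicostis et al., 2016), provided that agents retain their records. In open systems, agents are replaced and the optimal allocation keeps moving (Monnoyer de Galland et al., 2024; Doan, 2026).

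The two effects were brought together in (Vizuete et al., 2022). For a fixed set of agents, that work bounds the mean square violation of the constraint uniformly in time. With replacements, a preliminary inequality and simulations indicate that the violation diverges. A better lower bound and the analysis of the cost are left as open questions. Divergence alone does not tell whether the algorithm is usable, since a large network might keep its budget for a very long time. If the errors of different agents simply added up as independent noise, a violation of order $n$ would take order $n$ rounds.

We show that the geometry of the network decides whether this prediction is right. Our setting is that of bounded degrees, a replacement probability per agent that is bounded below, newcomers with varying curvature, and order-preserving step-sizes (Assumptions 1–3). First, we prove that on uniformly recurrent families of graphs, such as rings and two-dimensional grids, any two trajectories merge at an exponential rate independent of $n$ (Theorem 1). The budget is then forgotten in order $\log n$ rounds, although it is conserved in expectation. Next, we bound the violation and the cost from above in terms of the resistance of the graph (Theorem 2). Finally, we determine the order of the lifetime in both regimes (Theorem 3) and characterize the two regimes among vertex-transitive graphs (Theorem 4).

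The mechanism is multiplicative. Losses act on differences of marginal costs, and a newcomer with a different curvature creates a difference proportional to the allocation that it inherits. Dimension-dependent second moments are known for linear consensus with additive noise (Bamieh et al., 2012), and were studied for multiplicative noise in a continuum limit in (Allegra et al., 2018).

The closest mathematical results concern linear stochastic evolutions (Yoshida, 2008) and directed polymers. The normalized polymer partition function decays exponentially for arbitrarily weak noise on $\mathbb Z$ (Comets and Vargas, 2006), on $\mathbb Z^2$ (Lacoin, 2010; Berger and Nakajima, 2026), and on graphs of spectral dimension below two under heat kernel and covering assumptions (Cosco et al., 2021; see also Kajino et al., 2020). These models are linear, with weights that are independent in time. Our system is nonlinear, and its weights depend on the whole past of the trajectories, so those results do not apply. We use a convex Lyapunov function that needs only conditional means and covariances. Two ideas are borrowed from that literature: quadratic forms built on the Green function (Carmona and Hu, 2006; Junk and Lacoin, 2024), and the iteration of a fractional moment (Kahane and Peyrière, 1976; Comets and Vargas, 2006).

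## 2. PROBLEM FORMULATION

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors and $\mathbf 1$ for the vector of ones. Between vectors or matrices, $\le$ is the entrywise order and $\preceq$ is the positive semidefinite order. We set $0\log0=0$.

### 2.1 Resource Allocation with Losses and Replacements

Let $G$ be a connected undirected graph on $n\ge2$ nodes, with degrees at most $\Delta$, adjacency matrix $A$ and Laplacian $L$. We write $j\sim i$ for neighbors. At round $t$ the agents face the problem

$$f_t^*=\min\Big\{f_t(x)=\sum_i f_{t,i}(x_i)\;:\;\mathbf 1^Tx=b\Big\},$$

where $b=\mathbf 1^Tx_0$ and $x_0$ is deterministic. Every local cost $f$ is $\alpha$-strongly convex and $\beta$-smooth, and satisfies $|f'(0)|\le m$.

Each round has two stages. First, a random set of agents is replaced. A newcomer inherits the state of its predecessor and draws its cost from a law $\nu$. The resulting global cost is $f_t$. Then, with $g_t=\nabla f_t(x_t)$, the agents update

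$$x_{t+1,i}=x_{t,i}+h\sum_{j\sim i}\gamma_t^{ij}(g_{t,j}-g_{t,i}),\tag{1}$$

or $x_{t+1}=x_t-hL_tg_t$ in matrix form. The variables $\gamma_t^{ij}$ are Bernoulli with mean $p\in(0,1)$, and $q=1-p$ is the loss probability. The replaced sets, the new costs and the variables $\gamma_t^{ij}$ are all mutually independent. We denote by $\mathcal F_t$ the history before round $t$.

**Assumption 1.** In each round, each agent is replaced with probability at least $r>0$.

**Assumption 2.** There is $s>0$ such that, for all $u\ne v$, the slope $(f'(u)-f'(v))/(u-v)$ has variance at least $s^2$ when $f$ is drawn from $\nu$.

**Assumption 3.** The step-size satisfies $0<h\le1/(\beta\Delta)$.

Replacements within a round may be correlated. In (Vizuete et al., 2022), each instant is an update with probability $p_U$ and otherwise, with probability $p_R$, the replacement of one uniformly chosen agent. Observed at the updates, this scheme satisfies Assumption 1 with $r=p_R/(p_R+np_U)$. When $n$ varies we keep $r$ fixed, so that the turnover of an individual agent does not vanish in large networks.

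Assumption 2 holds for quadratic costs with non-constant curvature. It also holds for any law of costs multiplied by an independent non-constant factor from a compact subset of $(0,\infty)$.

### 2.2 Performance Metrics

Let $H_t=\mathbf 1^Tx_t-b$. We use finite-time versions of the metrics of (Vizuete et al., 2022):

$$J_{\rm constr}(t,x_0)=\mathbb E[H_t^2],\qquad J_{\rm funct}(t,x_0)=\mathbb E[f_t(x_t)-f_t^*].$$

Given $\mathcal F_t$ and $f_t$, the coordinates of $x_{t+1}$ are independent, with mean vector $x_t-hpLg_t$ and variances

$$h^2pq\sum_{j\sim i}(g_{t,j}-g_{t,i})^2.\tag{2}$$

Hence, as in that work, $H_t$ is a martingale and

$$J_{\rm constr}(t,x_0)=2h^2pq\sum_{k<t}\mathbb E[g_k^TLg_k].\tag{3}$$

A mean square can be dominated by rare events. Our main metric is therefore the *lifetime of the budget*,

$$\tau(G)=\min\big\{t:\ \mathbb P(|H_t|\ge n/4)\ge1/4\ \text{ for some }x_0\in[0,1]^n\big\}.$$

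We study families $\mathcal G$ of graphs with common parameters $\alpha,\beta,m,s,r,p,h,\Delta$. Constants, including those in $O$, $\Omega$ and $\Theta$, may depend on these parameters and on $\mathcal G$. They never depend on the particular graph or on time.

### 2.3 Recurrence and Resistance

For $\mu>0$, let $R_\mu=(\mu I+L)^{-1}$. This matrix is symmetric, has non-negative entries, and satisfies

$$\mu R_\mu\mathbf 1=\mathbf 1,\qquad 0\prec R_\mu\preceq I/\mu,\qquad R_\mu L=I-\mu R_\mu .$$

Let $\rho_-(\mu)$ and $\rho_+(\mu)$ be its smallest and largest diagonal entries. Both decrease with $\mu$. The entry $(R_\mu)_{zz}$ is the expected time that a continuous-time random walk from $z$, killed at rate $\mu$, spends at $z$. By the Cauchy–Schwarz inequality,

$$\phi_z^2\le(R_\mu)_{zz}\,\big(\phi^TL\phi+\mu\|\phi\|^2\big)\quad\text{for all }\phi\in\mathbb R^n.\tag{4}$$

We call $\mathcal G$ *uniformly recurrent* if $\inf_{G\in\mathcal G}\rho_-(\mu)\to\infty$ as $\mu\to0$.

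The effective resistance between $i$ and $j$ is $(e_i-e_j)^TL^+(e_i-e_j)$, where $L^+$ is the pseudoinverse. Let $\ell(G)=\max_iL^+_{ii}$. The largest effective resistance lies between $\ell(G)$ and $4\ell(G)$, the lower bound following by averaging over $j$. The spectral decomposition of $L$ gives

$$\frac1{n\mu}\le\rho_-(\mu)\le\rho_+(\mu)\le\ell(G)+\frac1{n\mu}.\tag{5}$$

## 3. LOSS OF THE BUDGET IN RECURRENT NETWORKS

Two runs of (1) with different budgets keep the same difference of totals in expectation. On recurrent networks they nevertheless merge, at a rate that the size of the network does not reduce.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\mathcal G$ be uniformly recurrent. There are $\theta\in(0,1)$ and $c>0$ such that, on every $G\in\mathcal G$, any two trajectories $x_t,y_t$ of (1) driven by the same costs and losses satisfy*

$$\mathbb E\sum_i|x_{t,i}-y_{t,i}|^\theta\le4e^{-ct}\sum_i|x_{0,i}-y_{0,i}|^\theta\qquad\text{for all }t\ge0.\tag{6}$$

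The proof rests on three lemmas. Set

$$a=hp\alpha\le1,\qquad\sigma^2=h^2pq\,rs^2\le1,\qquad\Lambda=\Delta+2.$$

We call a sequence of random matrices $M_t$ *admissible*, for a filtration $(\mathcal F_t)$, if $M_t$ is $\mathcal F_{t+1}$-measurable and:

- **(A1)** $0\le M_t\le I+A$.
- **(A2)** $\mathbb E[M_t|\mathcal F_t]=I-LW_t$, where $W_t$ is diagonal and $\mathcal F_t$-measurable, with diagonal entries in $[a,1]$.
- **(A3)** $\operatorname{Cov}(M_tv\,|\,\mathcal F_t)\succeq\sigma^2\operatorname{diag}(v_1^2,\dots,v_n^2)$ for all $v\in\mathbb R^n$.

We write $\Phi_{t,k}=M_{t-1}\cdots M_k$ and $\Phi_{t,t}=I$.

**Lemma 1.** *Under Assumptions 1–3, the difference $\delta_t=x_t-y_t$ satisfies $\delta_{t+1}=M_t\delta_t$ for an admissible sequence.*

**Proof.** Let $c_i\in[\alpha,\beta]$ be the slope of $f'_{t,i}$ between $x_{t,i}$ and $y_{t,i}$. If these points coincide, use $x_{t,i}$ and $x_{t,i}+1$. Then $\delta_{t+1}=M_t\delta_t$ with $M_t=I-hL_t\operatorname{diag}(c_i)$. Assumption 3 gives (A1), and (A2) holds with $W_t=hp\operatorname{diag}(\mathbb E[c_i|\mathcal F_t])$.

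Given $\mathcal F_t$ and $f_t$, the coordinates of $M_tv$ are independent, with variances $h^2pq\sum_{j\sim i}(c_jv_j-c_iv_i)^2$. Fix a neighbor $j$ of $i$. Conditionally on $\mathcal F_t$, on a replaced set containing $i$, and on $c_j$, the slope $c_i$ has variance at least $s^2$. Hence

$$\mathbb E[(c_jv_j-c_iv_i)^2|\mathcal F_t]\ge rs^2v_i^2,$$

and the law of total covariance gives (A3). □

The second lemma provides the Lyapunov function. Suppose that $\mu$ satisfies

$$\sigma^2\rho_-(\mu)\ge16\Lambda,\tag{7}$$

which forces $\mu\le1/48$. Let $K=R_\mu/\rho_+(\mu)$ and $|v|_K=(v^TKv)^{1/2}$. On the cone $\mathcal C=\{(v,Z):v\ge0,\ Z\ge\mathbf 1^Tv\}$ define

$$V(v,Z)=Z\log Z+|v|_K^{3/2}Z^{-1/2}.$$

Quotients such as the last term are read as zero when $v=0$. The entries of $K$ lie in $[0,1]$, so on $\mathcal C$ we have

$$|v|_K\le\mathbf 1^Tv\le Z,\qquad 0\le V-Z\log Z\le Z.\tag{8}$$

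**Lemma 2.** *Assume (7), and let $(M_t)$ be admissible. Let $(v,Z)\in\mathcal C$ be $\mathcal F_t$-measurable, and set $\xi=M_tv-v$ and $\zeta=\mathbf 1^T\xi$. Then*

$$\mathbb E[V(v+\xi,Z+\zeta)|\mathcal F_t]\ge V(v,Z)+\chi(\mu)\,\|v\|^{3/2}Z^{-1/2},$$

*where*

$$\chi(\mu)=\frac{\sigma^2\rho_-(\mu)}{16\Lambda}\,\frac{\mu^{1/4}}{\rho_+(\mu)^{3/4}}\ \ge\ \mu .$$

**Proof.** We may assume $v\ne0$. From $(\mu I+L)R_\mu=I$ we get $AK\le(\Delta+1)K$. By symmetry, $(I+A)K(I+A)\le\Lambda^2K$. Together with (A1), this yields

$$|v+\xi|_K\le\Lambda|v|_K,\qquad Z+\zeta\le\Lambda Z.\tag{9}$$

For $\lambda\in[0,1]$, let $X=|v+\lambda\xi|_K$, $Y=Z+\lambda\zeta$ and $\varphi(\lambda)=Y\log Y+X^{3/2}Y^{-1/2}$. The segment stays in $\mathcal C$, so $X\le Y$. The function $\varphi$ is continuous on $[0,1]$ and smooth on $[0,1)$. Using $X''=(|\xi|_K^2-X'^2)/X$, we find

$$\varphi''=\frac{\zeta^2}{Y}+\frac1{\sqrt{XY}}\left[\frac32\big(|\xi|_K^2-X'^2\big)+\frac34\Big(X'-\frac{X\zeta}{Y}\Big)^2\right].$$

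The last square is at least $X'^2/2-X^2\zeta^2/Y^2$. The negative part contributes $-\frac34(X/Y)^{3/2}\zeta^2/Y$, which the first term absorbs. Since $X'^2\le|\xi|_K^2$, it follows from (9) that

$$\varphi''\ge\frac{3|\xi|_K^2}{8\sqrt{XY}}\ge\frac{3|\xi|_K^2}{8\Lambda\sqrt{|v|_KZ}}.$$

By (A2), $\mathbb E[\zeta|\mathcal F_t]=0$. Taylor's formula therefore gives

$$\mathbb E[\varphi(1)|\mathcal F_t]-\varphi(0)\ge\frac1{\sqrt{|v|_KZ}}\;\mathbb E\Big[\frac32v^TK\xi+\frac3{16\Lambda}|\xi|_K^2\;\Big|\;\mathcal F_t\Big].\tag{10}$$

Since $v\ge0$ and $R_\mu\ge0$, properties (A2) and (A3) imply

$$\mathbb E[v^TK\xi|\mathcal F_t]=-\frac{v^T(I-\mu R_\mu)W_tv}{\rho_+}\ge-\frac{\|v\|^2}{\rho_+},\qquad
\mathbb E[|\xi|_K^2|\mathcal F_t]\ge\frac{\sigma^2\rho_-}{\rho_+}\|v\|^2.$$

By (7), the expectation on the right of (10) is at least $\sigma^2\rho_-\|v\|^2/(16\Lambda\rho_+)$. The claim follows from $|v|_K\le\|v\|/\sqrt{\mu\rho_+}$. Finally, $\chi(\mu)\ge\mu$ by (7) and $\rho_+\le1/\mu$. □

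The third lemma splits a unit of resource into pieces that keep total mean one, but whose mean is carried by large values. Define

$$T(\mu)=\Big\lceil\frac2{a\mu}\log\frac1{a\mu}\Big\rceil,\qquad N(\mu)=2\Delta\,T(\mu)\,\mu^{-2}.$$

**Lemma 3.** *There is $C_1$, depending only on $a$ and $\Delta$, with the following property. Let $\mu_0$ satisfy (7), let $0<\mu\le\mu_0$ and $T=T(\mu)$, and let $z$ be a node with*

$$\|R_\mu e_z\|^2>C_1\mu_0^{-4/3}\mu^{-3/4}.\tag{11}$$

*For every admissible sequence there are at most $N(\mu)$ deterministic pairs $(t_k,i_k)$ with $1\le t_k\le T$, and $\mathcal F_{t_k}$-measurable variables $Y_k\in[0,\Lambda^T]$, such that*

$$\Phi_{t,0}e_z=\sum_kY_k\,\Phi_{t,t_k}e_{i_k}\quad\text{for all }t\ge T,\tag{12}$$

$$\mathbb E\sum_kY_k=1,\qquad\mathbb E\sum_kY_k\log Y_k\ge1.\tag{13}$$

**Proof.** *Construction.* Let $u=R_\mu e_z$ and $S=\{i:u_i>\mu\}$. Since $\mathbf 1^Tu=1/\mu$, we have $|S|\le\mu^{-2}$. Since $u_z\ge\rho_-(\mu_0)>1$, we have $z\in S$.

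We freeze the mass that leaves $S$. Starting from $v_0=e_z$, write $M_tv_t=v_{t+1}+w_{t+1}$, with $v_{t+1}$ supported in $S$ and $w_{t+1}$ outside $S$. The total

$$Z_t=\mathbf 1^Tv_t+\sum_{j=1}^t\mathbf 1^Tw_j$$

satisfies $Z_{t+1}=Z_t+\mathbf 1^T(M_tv_t-v_t)$. It is a martingale of mean one, bounded by $\Lambda^t$.

Let the $Y_k$ be the entries of $v_T$ on $S$ and the entries of $w_1,\dots,w_T$ on the outer neighbors of $S$, each with its time and node. There are at most $(1+\Delta T)|S|\le N(\mu)$ of them. They sum to $Z_T$ and satisfy (12). Only the inequality in (13) remains to be proved.

*Growth of $V$.* Use the function $V$ associated with $\mu_0$, and put $\bar v_t=\mathbb E[v_t]$. Hölder's inequality and $\mathbb E[Z_t]=1$ give

$$\mathbb E\big[\|v_t\|^{3/2}Z_t^{-1/2}\big]\ge(\mathbb E\|v_t\|)^{3/2}\ge\|\bar v_t\|^{3/2}.$$

The map $X\mapsto X^{3/2}Z^{-1/2}$ is $\frac32$-Lipschitz on $[0,Z]$. By (8), replacing $M_tv_t$ with $v_{t+1}$ thus lowers $V$ by at most $\frac32\mathbf 1^Tw_{t+1}$. These losses have total expectation at most $3/2$.

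Sum the inequality of Lemma 2 over $t<T$. Using (8) and $V(e_z,1)\ge0$, we get

$$\mathbb E[Z_T\log Z_T]\ge\mu_0\sum_{t<T}\|\bar v_t\|^{3/2}-\frac52.$$

By convexity, $\sum_kY_k\log Y_k\ge Z_T\log Z_T-Z_T\log N(\mu)$. Therefore

$$\mathbb E\sum_kY_k\log Y_k\ge\mu_0\sum_{t<T}\|\bar v_t\|^{3/2}-\frac52-\log N(\mu).\tag{14}$$

*Comparison with $u$.* Let $\omega=1/(1+a\mu)$, and define

$$U=\sum_{t\ge0}\omega^{t+1}\mathbb E[W_tv_t],\qquad\bar U=\sum_{t\ge0}\omega^{t+1}\bar v_t .$$

Both vectors vanish outside $S$, and $a\bar U\le U\le\bar U$. On $S$ we have $\bar v_{t+1}=\bar v_t-L\,\mathbb E[W_tv_t]$. Summation gives

$$LU=e_z-a\mu\bar U\ge e_z-\mu U\quad\text{on }S.$$

Thus $U-u+\mu\mathbf 1$ is non-negative outside $S$, and its image under $\mu I+L$ is non-negative on $S$. At a negative minimum that image would be negative. Hence $\bar U\ge U\ge(u-\mu\mathbf 1)_+$.

The remainder $\min(u,\mu\mathbf 1)$ has squared norm at most $\mu\mathbf 1^Tu=1$. Also $\|\bar v_t\|\le1$, and $\sum_{t\ge T}\omega^{t+1}=\omega^T/(a\mu)\le1$ by the choice of $T$. Consequently,

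$$\|u\|\le2+\sum_{t<T}\|\bar v_t\|\le2+T^{1/3}\Big(\sum_{t<T}\|\bar v_t\|^{3/2}\Big)^{2/3}.$$

If the left side of (14) were smaller than one, we would obtain

$$\|u\|\le2+T^{1/3}\mu_0^{-2/3}\Big(\frac72+\log N(\mu)\Big)^{2/3}.$$

The square of the right side is at most $C\mu_0^{-4/3}\mu^{-2/3}\log^2(1/\mu)$, with $C$ depending only on $a$ and $\Delta$. This contradicts (11) when $C_1$ is large enough. □

**Proof of Theorem 1.** Choose $\mu_0$ satisfying (7) on all of $\mathcal G$. Then choose $\mu_1<\mu_0$ such that, on all of $\mathcal G$,

$$\rho_-(\mu_1)>\mu_0^{-1}+4C_1\mu_0^{-13/12}.$$

Since $\frac{d}{d\mu}R_\mu=-R_\mu^2$, every node $z$ satisfies

$$\int_{\mu_1}^{\mu_0}\|R_\mu e_z\|^2d\mu=(R_{\mu_1})_{zz}-(R_{\mu_0})_{zz}>\int_0^{\mu_0}C_1\mu_0^{-4/3}\mu^{-3/4}d\mu .$$

Hence (11) holds for some $\mu\in[\mu_1,\mu_0]$, which may depend on $z$. We apply Lemma 3 with this $\mu$. Set

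$$T_1=T(\mu_1),\qquad B=3N(\mu_1)+(T_1\log\Lambda)^2,\qquad\epsilon=1/B,\qquad\theta=1-\epsilon .$$

Expand $y^{1-\epsilon}$ to second order in $\epsilon$, and use $\sqrt y\log^2y\le3$ on $[0,1]$. For $0\le y\le\Lambda^{T_1}$ this gives

$$y^\theta\le y-\epsilon\,y\log y+\frac{\epsilon^2}2\big(3+y\,(T_1\log\Lambda)^2\big).$$

It follows from (13) that

$$\mathbb E\sum_kY_k^\theta\le1-\epsilon+\frac{\epsilon^2B}2=1-\frac\epsilon2.\tag{15}$$

Let $F(t)$ be the supremum of $\mathbb E\sum_i(\Phi_{t,0}e_z)_i^\theta$ over all nodes $z$ and all admissible sequences on $G$. An admissible sequence stays admissible when it is shifted by $j$ rounds and conditioned on an event of $\mathcal F_j$ of positive probability. Thus $F(t-j)$ bounds $\mathbb E[\sum_i(\Phi_{t,j}e_z)_i^\theta|\mathcal F_j]$ almost surely. By (12), (15) and the subadditivity of $y\mapsto y^\theta$,

$$F(t)\le(1-\epsilon/2)\max_{1\le j\le T_1}F(t-j)\qquad\text{for }t\ge T_1.$$

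For $t<T_1$, the vector $\Phi_{t,0}e_z$ has expected sum one and is supported on a fixed set of at most $\Lambda^t$ nodes. Concavity gives $F(t)\le\Lambda^{\epsilon t}\le e$. By induction,

$$F(t)\le e\,(1-\epsilon/2)^{\lfloor t/T_1\rfloor}\le4e^{-ct},\qquad c=\frac1{2BT_1}.\tag{16}$$

By Lemma 1, $\delta_t=\sum_z\delta_{0,z}\Phi_{t,0}e_z$. One more use of subadditivity proves (6). □

The effect is easiest to see when all costs are minimized at zero, so that $y_t=0$ is a trajectory. For $x_0=\mathbf 1$, Theorem 1 gives $\mathbb P(\mathbf 1^Tx_t>1)\le4ne^{-ct}$. After order $\log n$ rounds, with high probability at most one of the $n$ units is left, while the expected total is still $n$. Some variation of curvature is necessary for this: if all costs are quadratic with the same curvature, the difference $\delta_0=\mathbf 1$ never changes.

Theorem 1 also bounds both metrics from below.

**Corollary 1.** *Under the hypotheses of Theorem 1, there is $C$ such that for all $G\in\mathcal G$ and $t\ge0$,*

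$$\max_{x_0\in\{0,\mathbf 1\}}J_{\rm constr}(t+1,x_0)\ge\frac{\sigma^2}{16}\,ne^{ct},\qquad
\max_{x_0\in\{0,\mathbf 1\}}J_{\rm funct}(t,x_0)\ge n\Big(\frac\alpha{64}e^{ct}-C\Big).$$

**Proof.** Take $x_0=\mathbf 1$ and $y_0=0$, and let $X\ge0$ be a uniformly chosen coordinate of $\delta_t$. Then $\mathbb E[X]=1$, so Hölder's inequality gives $1\le\mathbb E[X^\theta]\,\mathbb E[X^2]^{1-\theta}$. Since $\mathbb E[X^2]\ge1$, (6) yields $\mathbb E\|\delta_t\|^2\ge ne^{ct}/4$.

The violations of the two runs at time $t+1$ differ by $\mathbf 1^T\delta_{t+1}-n$. By (A3), this difference has second moment at least $\sigma^2\mathbb E\|\delta_t\|^2$, which gives the first bound.

One of the two runs has expected squared norm at least $ne^{ct}/16$. Moreover, $f_t(x)\ge f_t(0)+\frac\alpha4\|x\|^2-nm^2/\alpha$. Since the initial allocation is feasible, $f_t^*\le f_t(0)+n(m+\beta/2)$. The second bound follows. □

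By (5), a single graph is a uniformly recurrent family. Under Assumptions 2 and 3, the worst-case violation in the scheme of (Vizuete et al., 2022) therefore diverges exponentially on every fixed network.

The next result covers rings, two-dimensional grids, and all networks in the plane with a bounded density of agents and links of bounded length.

**Proposition 1.** *Suppose that every ball of radius $j\ge1$ in every $G\in\mathcal G$ has at most $C_0j^2$ nodes. Then $\mathcal G$ is uniformly recurrent. Under Assumptions 1–3 and for $q\le1/2$, (6) holds with $c\ge e^{-C/q}$, where $C$ does not depend on $q$.*

**Proof.** Fix a node $z$ and an integer $J\ge1$. Let $\phi$ be the following function of the distance to $z$: it equals one up to distance one, decreases linearly by $1/J$ on each interval $[2^{j-1},2^j]$ with $1\le j\le J$, and vanishes afterwards. Then $\phi^TL\phi\le4\Delta C_0/J$ and $8^{-J}\|\phi\|^2\le C_0/J$. By (4),

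$$\rho_-(8^{-J})\ge J/(5\Delta C_0).$$

This proves uniform recurrence, and allows a choice $\mu_0\ge e^{-C/q}$ in (7).

To find $\mu_1$ we use the argument of (Combes and Thomas, 1973). Let $\mu\le\mu_0$, $u=R_\mu e_z$, $\lambda=\sqrt{\mu/(2\Delta)}$ and $E=\operatorname{diag}(e^{\lambda\operatorname{dist}(z,i)})$. The symmetric part of $E(\mu I+L)E^{-1}$ is at least

$$\big(\mu-\Delta(\cosh\lambda-1)\big)I\succeq(\mu/2)I,$$

so $\|Eu\|\le2/\mu$. By the Cauchy–Schwarz inequality and the growth bound, at least half of the mass $1/\mu$ of $u$ lies within distance $C\mu^{-1/2}\log(1/\mu)$ of $z$. Hence $\|u\|^2\ge c'/(\mu\log^2(1/\mu))$ for some $c'>0$.

Thus (11) holds at every node for $\mu_1=c''\mu_0^6$, with $c''$ small enough. For $q\le1/2$ we may replace $a$ with $h\alpha/2$, so these constants do not depend on $q$. The rate (16) is then at least a constant times a power of $\mu_0$. □

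## 4. NETWORKS OF LOW RESISTANCE

When the diagonal of $R_\mu$ is small, the exchanges spread a fluctuation before it is amplified. The following bound does not need Assumptions 1 and 2.

**Theorem 2.** *Let Assumption 3 hold, and let $\mu>0$ and $\eta\in(0,1)$ satisfy*

$$h\beta\Delta\,\big(p+2q\rho_+(\mu)\big)\le1-\eta.\tag{17}$$

*Put $m_1=1+m^2/\alpha^2$. For all $x_0\in[0,1]^n$ and $t\ge0$,*

$$J_{\rm constr}(t,x_0)\le\frac{4qm_1}{\eta}\,\frac n\mu\,e^{2\mu t/\eta},\qquad
\sum_{k<t}J_{\rm funct}(k,x_0)\le\frac{\beta m_1}{2\alpha hp\eta}\,\frac n\mu\,e^{2\mu t/\eta}.\tag{18}$$

*Consequently, with $C_2=256m_1/\eta$,*

$$\tau(G)\ge\frac\eta{2\mu}\log\frac{n\mu}{C_2}.\tag{19}$$

**Proof.** Let $Q_t=x_t^TR_\mu x_t$. From (2) and $LR_\mu L\preceq L$ we get

$$\mathbb E[Q_{t+1}|\mathcal F_t,f_t]\le Q_t-2hp\,x_t^Tg_t+2hp\mu\,x_t^TR_\mu g_t+h^2p(p+2q\rho_+)\,g_t^TLg_t .$$

By (17) and $L\preceq2\Delta I$, the last term is at most $2hp(1-\eta)\|g_t\|^2/\beta$. We can write $g_{t,i}=c_ix_{t,i}+f'_{t,i}(0)$ with $c_i\in[\alpha,\beta]$. This and the Cauchy–Schwarz inequality give

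$$x_t^Tg_t\ge\frac{\|g_t\|^2}\beta-\frac{m\sqrt n}\alpha\|g_t\|,\qquad\mu\,x_t^TR_\mu g_t\le\sqrt{\mu Q_t}\,\|g_t\|.$$

Young's inequality and $hp\beta\le1$ now yield

$$\mathbb E[Q_{t+1}|\mathcal F_t,f_t]\le Q_t-\frac{hp\eta}\beta\|g_t\|^2+\frac2\eta\Big(\mu Q_t+\frac{nm^2}{\alpha^2}\Big).$$

Set $P_t=\mu\mathbb E[Q_t]+nm^2/\alpha^2$, so that $P_0\le m_1n$ and

$$P_{t+1}+\frac{\mu hp\eta}\beta\,\mathbb E\|g_t\|^2\le\Big(1+\frac{2\mu}\eta\Big)P_t .$$

Iterating, we obtain

$$\sum_{k<t}\mathbb E\|g_k\|^2\le\frac{\beta m_1n}{\mu hp\eta}\,e^{2\mu t/\eta}.$$

The first bound in (18) follows from (3) and Assumption 3. The second follows from $f_k(x_k)-f_k^*\le f_k(x_k)-\min_{\mathbb R^n}f_k\le\|g_k\|^2/(2\alpha)$. Finally, at $t=\tau(G)$, Chebyshev's inequality requires $J_{\rm constr}(t,x_0)\ge n^2/64$ for some $x_0$. This gives (19). □

Suppose that (17) holds with $\mu=1/t$ and a fixed $\eta$. At time $t$ the mean square violation is then $O(qnt)$, as for independent errors. The expected excess cost per agent, averaged up to time $t$, is bounded above by a constant.

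## 5. LIFETIME OF THE BUDGET

The two preceding sections describe the two extreme behaviors of the lifetime.

**Theorem 3.** *Let Assumptions 1–3 hold on a family $\mathcal G$.*

*(a) In all cases, $\tau(G)=\Omega(\log n)$ and $\tau(G)=O(n)$.*

*(b) If $\mathcal G$ is uniformly recurrent, then $\tau(G)=\Theta(\log n)$.*

*(c) If $\sup_{G\in\mathcal G}h\beta\Delta\,(p+2q\ell(G))<1$, then $\tau(G)=\Theta(n)$. When the effective resistances are bounded over $\mathcal G$, this holds for all small enough $h$.*

**Proof.** By (1) and Assumption 3, $\beta\|x_t\|_\infty+m$ grows by a factor of at most three in each round. Hence $\|g_t\|_\infty\le3^t(\beta+m)$, and (3) gives $J_{\rm constr}(t,x_0)\le Cn9^t$. Chebyshev's inequality and $\tau\ge1$ prove the lower bound in (a).

For the upper bounds, take $x_0=\mathbf 1$ and $y_0=0$. Put $v_t=\delta_t/n$ and $Z_t=\mathbf 1^Tv_t$, which is a non-negative martingale with $Z_0=1$. If $Z_t\le1/2$, one of the two runs violates its constraint by at least $n/4$. Therefore

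$$\mathbb P(Z_t>1/2)\le1/2\quad\Longrightarrow\quad\tau(G)\le t.\tag{20}$$

Let $\vartheta\ge1$ be the first time at which $Z_t\notin(1/16,8)$. The martingale ever reaches $8$ with probability at most $1/8$. After falling to $1/16$ or below, it later exceeds $1/2$ with probability at most $1/8$. Thus $\mathbb P(Z_t>1/2)\le\mathbb E[\vartheta]/t+1/4$, and (20) gives

$$\tau(G)\le5\,\mathbb E[\vartheta].\tag{21}$$

Before $\vartheta$, property (A3) gives

$$\mathbb E[Z_{t+1}^2|\mathcal F_t]-Z_t^2\ge\sigma^2\|v_t\|^2\ge\sigma^2/(256n).$$

The stopped process is at most $8\Lambda$. Optional stopping yields $\mathbb E[\vartheta]=O(n)$, which completes (a).

For (b), Theorem 1 gives $\mathbb P(Z_t>1/2)\le\mathbb P(\mathbf 1^T\delta_t>1)\le4ne^{-ct}$. By (20),

$$\tau(G)\le\lceil c^{-1}\log(8n)\rceil.\tag{22}$$

For (c), write the supremum as $1-2\eta$ and take $\mu=eC_2/n$. By (5), $\rho_+(\mu)\le\ell(G)+\eta/2$, so (17) holds. Then (19) gives $\tau(G)\ge\eta n/(2eC_2)$. □

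When the network looks the same from every agent, neither geometric condition can be weakened.

**Theorem 4.** *Let $\mathcal G$ be a family of vertex-transitive graphs, let Assumptions 1 and 2 hold, and let $h$ range over $(0,1/(\beta\Delta)]$.*

*(a) $\tau(G)=\Theta(\log n)$ for every $h$ if and only if $\mathcal G$ is uniformly recurrent.*

*(b) $\tau(G)=\Theta(n)$ for some $h$ if and only if the effective resistances are bounded over $\mathcal G$.*

**Proof.** Theorem 3 gives sufficiency in both parts. By transitivity, $\rho_-=\rho_+$, and we write $\rho$ for their common value.

(a) Suppose that $\mathcal G$ is not uniformly recurrent. Then there are a constant $\rho_0$, numbers $\mu_j\to0$ and graphs $G_j\in\mathcal G$ with $\rho(\mu_j)\le\rho_0$ on $G_j$. By (5), their sizes $n_j$ tend to infinity. Choose $h$ with $h\beta\Delta(1+2\rho_0)\le1/2$. For each fixed $\mu$, condition (17) holds on $G_j$ with $\eta=1/2$ once $\mu_j\le\mu$. By (19),

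$$\liminf_j\frac{\tau(G_j)}{\log n_j}\ge\frac1{4\mu}.$$

Since $\mu$ is arbitrary, the ratio is unbounded.

(b) Suppose that, along a sequence of graphs, two nodes $i,j$ have effective resistance $\mathcal R\to\infty$. We first show that $\rho(1/n)\to\infty$.

By the Dirichlet principle, there is $\psi$ with $\psi_i=0$, $\psi_j=1$ and $\psi^TL\psi=1/\mathcal R$. Fix an integer $J$. One of the $J$ intervals $((l-1)/J,\,l/J)$, $1\le l\le J$, contains the value of $\psi$ at no more than $n/J$ nodes. Let $\phi$ be the tent function of height one on that interval, composed with $\psi$. Then

$$\phi^TL\phi\le4J^2/\mathcal R,\qquad\|\phi\|^2\le n/J.$$

Across any edge, $\psi$ changes by at most $\mathcal R^{-1/2}$. A path from $i$ to $j$ therefore contains a node $z$ with $\phi_z\ge1-J\mathcal R^{-1/2}$. By (4), $\liminf\rho(1/n)\ge J$. As $J$ is arbitrary, $\rho(1/n)\to\infty$.

Now fix any $h$. Condition (7) eventually holds with $\mu=1/n$. Apply Lemma 2 to the pair $(v_t,Z_t)$ from the proof of Theorem 3. Before $\vartheta$, the drift of $V$ is at least

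$$\chi(1/n)\,n^{-3/4}Z_t\ge\frac{\sigma^2\rho(1/n)^{1/4}}{256\Lambda\,n}.$$

By (8), $V$ starts non-negative and its stopped expectation is at most $1+\log(8\Lambda)$. Optional stopping and (21) give $\tau(G)\le Cn\,\rho(1/n)^{-1/4}=o(n)$ along the sequence. □

On tori, the dimension alone decides the order of the lifetime.

**Corollary 2.** *Let $G$ be the torus $(\mathbb Z/k\mathbb Z)^d$, with $d$ fixed, $k\ge3$, $n=k^d$ and $\Delta=2d$. Under Assumptions 1–3, for every $p\in(0,1)$,*

$$\tau(G)=\Theta(\log n)\ \text{ if }d\le2,\qquad\tau(G)=\Theta(n)\ \text{ if }d\ge3.$$

*If $d=2$ and $h\beta\Delta<1$, there are $c',C>0$ independent of $q$ such that, for every small enough $q$ and all $n$ large enough in terms of $q$,*

$$e^{c'/q}\log n\le\tau(G)\le e^{C/q}\log n.\tag{23}$$

**Proof.** For $d\le2$, apply Proposition 1 and Theorem 3(b). For $d\ge3$,

$$\ell(G)=\frac1n\sum_{\xi\ne0}\Big(\sum_{l=1}^d(2-2\cos\xi_l)\Big)^{-1},$$

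where $\xi$ ranges over the frequencies of the torus in $(-\pi,\pi]^d$. The summand is $O(\|\xi\|^{-2})$, which is integrable. The sum therefore converges to the corresponding integral, equal to $1/(2d(1-\pi_d))$. Here $\pi_d$ is the return probability of the simple random walk on $\mathbb Z^d$, and $\pi_d<0.35$ for $d\ge3$ (Spitzer, 1976). Thus $\ell(G)\le1/3$ for large $k$, and

$$h\beta\Delta\,(p+2q\ell(G))\le1-q/3.$$

Theorem 3(c) applies, and the finitely many remaining tori only affect the constants.

The upper bound in (23) follows from (22) and Proposition 1. For the lower bound, fix $\mu\le1/2$. As $k\to\infty$,

$$\rho_+(\mu)\to\frac1{4\pi^2}\int_{[-\pi,\pi]^2}\frac{d\xi}{\mu+4-2\cos\xi_1-2\cos\xi_2}\le C\log(1/\mu).$$

Take $\eta=(1-h\beta\Delta)/2$ and $\mu=e^{-2c'/q}$, with $c'$ small enough. Then (17) holds for large $k$, and (19) gives the claim for small $q$. □

By (23), reducing the losses on a two-dimensional torus greatly improves the constant in the lifetime, although it cannot change the order in $n$. With rare losses, the logarithmic regime is therefore reached only in very large networks. The same exponential scale appears for polymers on $\mathbb Z^2$ (Lacoin, 2010; Berger and Nakajima, 2026).

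## 6. CONCLUSION

Under Assumptions 1–3, a large open network is not always robust to packet loss. On uniformly recurrent families, the weighted gradient descent forgets its budget in order $\log n$ rounds. On families of bounded resistance, a small fixed step-size preserves it for order $n$ rounds. These are the extreme possibilities, and we characterized both among vertex-transitive graphs.

We have not determined the lifetime for families between the two regimes, or for irregular families that mix recurrent and transient regions. Our constants are not uniform when the replacement probability per agent vanishes with $n$. Step-sizes beyond Assumption 3 are not covered, since the update may then fail to preserve order. It also remains open whether algorithms with an auxiliary memory, erased at each replacement, are subject to a similar limitation.
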